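# Stochastic Roadmaps at All Times: Nearly Tight Error Bounds for Symmetric Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation (SRS) replaces Metropolis Monte Carlo simulation by a Markov chain on $N$ random conformations. Apaydin et al. proved that the two methods approximately agree at equilibrium. We prove that they approximately agree at all times. We work in continuous time, with a bounded energy and a fixed symmetric neighbor relation of bounded local geometry, such as a distance cutoff in a box or torus. Let $k$ be the least expected number of nodes in a neighborhood, and let $\Omega$ be the range of the energy in thermal units. For any fixed set of conformations, with high probability, the probabilities that the two methods assign to it differ by
$$O\big(1/\sqrt k+\sqrt\Omega/k\big)\cdot\mathrm{polylog}\,N,$$
simultaneously for all times and all starting nodes. No mixing time enters. The constant depends only on the local geometry and on the largest energy change in one move. A one-dimensional example shows that both terms are necessary, up to logarithmic factors.

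## 1. Introduction

A molecule may wait a very long time before it crosses an energy barrier, and a Monte Carlo simulation has to wait with it. Apaydin, Brutlag, Guestrin, Hsu and Latombe [ABG+02] proposed to sample conformations at random, join nearby ones with Metropolis transition probabilities, and analyze the resulting *roadmap* by linear algebra. Their main theorem states that the stationary distribution of a large roadmap gives a good estimate of the Boltzmann probability of any fixed set.

Roadmaps are built to study kinetics, however, and those authors point out that their theorem does not compare the paths of the two methods. We extend it from equilibrium to every time, and determine how the required roadmap size depends on the energy range.

The difficulty is the accumulation of error. With $k$ neighbors per node, one step has a sampling error of order $k^{-1/2}$. Standard perturbation arguments multiply the one-step error by the length of the run or by a mixing time [Mit05, JM17], and either can be exponential in the barrier height. Rust's bounds for random discretizations likewise grow with the time horizon [Rus97].

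The closest recent work concerns graph approximations of diffusions. Cheng and Wu [CW26] approximate the heat semigroup of a manifold in the maximum norm, for bounded test functions, without an energy landscape. Sule, Evans and Cameron [SEC23] allow a landscape and bound the error of point-cloud committors by a comparison principle. We compare the roadmap with Monte Carlo simulation at the same step size. We know of no earlier bound for this problem that is uniform in time and subexponential in the energy range. In ours, the $k^{-1/2}$ term does not involve the energy range at all.

The proof studies the deletion of one node, as in the jackknife [Que56, ES81] and in the sensitivity estimates of stochastic homogenization [GO11]. The first-order effects of all deletions sum to exactly zero. We show that, up to logarithms, their squares sum to $O(1/k)$ and the remainders sum to $O(\sqrt{1+\Omega}/k)$, however long the run. We also borrow entropy dissipation [Nas58], regeneration [AN78], and analyticity in $L^p$ [LP95]. The device of taking $p$ logarithmic in a stationary probability appears in [NPZ17].

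Section 2 defines the two chains. Section 3 states the main theorem, a nearly matching lower bound, and a sharper form of the original equilibrium bound. Section 4 discusses limitations. The longer proofs are in the appendix.

## 2. Roadmaps and Monte Carlo simulation

### 2.1 Conformation space

Let $(\mathcal C,\mu)$ be a probability space with a measurable symmetric relation $x\sim y$, meaning that one move can lead from $x$ to $y$. We assume that $\mathcal C$ has a finite partition into *cells* of positive measure. The cells are the vertices of a connected graph, and two cells *touch* if they are equal or adjacent. We require the following for some number $D$.

* **(C1)** Any two points in touching cells are related by $\sim$. If $x\sim y$, their cells are at graph distance at most 4.
* **(C2)** Each cell touches at most $D$ cells, and the measures of touching cells differ by a factor of at most $D$.

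The cells are used only in the analysis.

For example, let $\mathcal C$ be a convex body or flat torus of dimension $d$ with the uniform measure, and let $x\sim y$ mean distance at most $\rho$ in some norm. Take the Voronoi cells of a maximal $\rho/8$-separated set, and let two cells touch when their centers are within $\rho/2$. Cutting a segment into four equal parts gives (C1). Comparing volumes of balls gives (C2) with $D=18^d$.

The energy $E$ is any bounded measurable function. Put $w=\exp(-E/k_BT)$ and
$$\Delta=\sup_{x\sim y}\frac{|E(x)-E(y)|}{k_BT},\qquad \Omega=\frac{\sup E-\inf E}{k_BT}.$$
The regime of interest has $\Delta$ moderate and $\Omega$ large.

### 2.2 The two chains

At $x$, Monte Carlo simulation proposes a point $y$ from $\mu$ conditioned on $y\sim x$, and accepts it with probability $\min\{1,w(y)/w(x)\}$. Its stationary distribution is proportional to $bw\mu$, where $b(x)=\mu\{y:y\sim x\}$. This is the Boltzmann distribution when $b$ is constant, as on a torus.

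The roadmap has nodes $v_1,\dots,v_N$ drawn independently from $\mu$. Node $i$ has neighbors $N_i=\{j\ne i:v_j\sim v_i\}$. As in [ABG+02], it moves to $j\in N_i$ with probability
$$P_{ij}=\frac1{|N_i|}\min\Big\{1,\frac{w(v_j)}{w(v_i)}\Big\}$$
and otherwise stays in place. We set $k=N\inf b$.

The algorithm in [ABG+02] selects nearest neighbors, while the proof there assumes that the neighbor relation is symmetric. Our rule is symmetric by construction.

Both chains attempt moves at the rings of a Poisson clock of rate one. For $\varphi:\mathcal C\to[0,1]$, let $\beta_t(x,\varphi)$ be the expectation of $\varphi$ at time $t$ for Monte Carlo simulation started at $x$. Let $\pi_t(i,\varphi)$ be the same quantity for the roadmap started at node $i$. When $\varphi=1_S$, these are the probabilities of being in $S$.

## 3. Formal link at all times

### 3.1 Transient behavior of SRS

**THEOREM 1.** *Assume (C1) and (C2). Let $\varphi:\mathcal C\to[0,1]$ be measurable, $N\ge3$, $0<\gamma<1$, and $\ell=\ln(N/\gamma)$. With probability at least $1-\gamma$,*
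$$\sup_{0\le t\le\infty}\ \max_i\ |\pi_t(i,\varphi)-\beta_t(v_i,\varphi)|\ \le\ A\Big(\frac{\ell^3}{\sqrt k}+\frac{\ell^4\sqrt\Omega}{k}\Big),\tag{1}$$
*where $A=(2De^\Delta)^C$ and $C$ is an absolute constant.*

PROOF. See Appendix A. ∎

The case $t=\infty$ compares the stationary distributions. For accuracy $\varepsilon$ at all times, it suffices that
$$k\ge 4A^2\ell^6\big(\varepsilon^{-2}+\sqrt\Omega\,\varepsilon^{-1}\big).$$

Consider a fixed Lipschitz energy on a $d$-dimensional torus at low temperature, with $\rho$ proportional to $T$. Then $\Delta=O(1)$ and $\Omega=O(1/T)$. Up to logarithms, $O\big(T^{-d}(\varepsilon^{-2}+T^{-1/2}\varepsilon^{-1})\big)$ nodes suffice, although barrier crossings can take time exponential in $1/T$.

The theorem also compares paths observed at several times.

**COROLLARY 2.** *In the setting of Theorem 1, fix times $0\le t_1<\dots<t_m$ and measurable sets $S_1,\dots,S_m$. With probability at least $1-m\gamma$, from every starting node, the two probabilities of being in $S_j$ at time $t_j$ for all $j$ differ by at most $m$ times the right side of (1).*

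PROOF. Apply Theorem 1 to the deterministic functions $\varphi_m=1_{S_m}$ and $\varphi_j=1_{S_j}\beta_{t_{j+1}-t_j}(\cdot,\varphi_{j+1})$. Markov operators contract the maximum norm, so the errors add. ∎

### 3.2 Tightness

For an integer $\Omega$, define the *staircase* as follows. The space is $[0,\Omega+1)$ with the uniform measure, and the cells are $[j,j+1)$. Two points are related when their cell indices differ by at most one. The energy on cell $j$ is $-jk_BT$. Thus $D=3$ and $\Delta=1$.

**THEOREM 3.** *There are absolute constants $c,C>0$ with the following property. For the staircase with $\Omega\ge C$ and $k\ge C\ln\Omega$, there is a set $S$ such that, with probability at least $1/2$, the left side of (1) for $\varphi=1_S$ is at least*
$$c\min\Big\{1,\ \frac1{\sqrt k}+\frac{\sqrt{\Omega/\ln\Omega}}{k}\Big\}.$$

PROOF. See Appendix B. ∎

The second term arises because the roadmap descends the staircase more slowly, by a factor $1+\Theta(1/k)$. The resulting delay of order $\Omega/k$ competes with a spread of order $\sqrt\Omega$ in the arrival time.

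Exponential dependence on $\Delta$ is also necessary. Take a single cell, with energy $-\Delta k_BT$ on a set of measure $e^{-\Delta}$ and zero elsewhere. This set has Boltzmann probability at least $1/2$. A roadmap with at most $e^\Delta/2$ nodes misses it with probability at least $1/2$.

### 3.3 Stationary distribution

At equilibrium no cells are needed. The estimator of [ABG+02] divides the stationary weights by $|N_i|$ and renormalizes. On a connected symmetric roadmap it equals
$$\pi(S)=\sum_{v_i\in S}w(v_i)\Big/\sum_i w(v_i).$$
Let $Z=\int w\,d\mu$ and $\beta(S)=Z^{-1}\int_Sw\,d\mu$. For a fixed landscape, the size required in [ABG+02] for absolute error $\varepsilon$ and relative error $\delta$ grows like $\mu(S)^{-1}\varepsilon^{-2}+\mu(S)^{-3}\delta^{-2}$. A standard importance-sampling calculation, recorded here for completeness, does better.

**PROPOSITION 4.** *Let $0<\varepsilon,\delta\le1$ and $W=\sup w/Z$. If*
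$$N\ge \frac{5W\ln(2/\gamma)}{\varepsilon\max\{\varepsilon,\delta\}},$$
*then $|\pi(S)-\beta(S)|\le\delta\beta(S)+\varepsilon$ with probability at least $1-\gamma$.*

PROOF. Write $\beta=\beta(S)$ and $x=\delta\beta+\varepsilon$. For the upper tail we may assume $\beta+x<1$. The variable $Y=(w/Z)(1_S-\beta-x)$ has mean $-x$, is at most $W$, and has second moment at most $W(\beta+x)$. The event $\pi(S)>\beta+x$ is the event $\sum_iY(v_i)>0$. By Bernstein's inequality [BLM13], its probability is at most $\exp(-Nx^2/(W(2\beta+3x)))\le\gamma/2$. The lower tail is symmetric. ∎

## 4. Discussion

For fixed $D$ and $\Delta$, Theorems 1 and 3 determine the worst-case kinetic error of a roadmap up to logarithmic factors. At a fixed accuracy, the number of neighbors needs to grow only like the square root of the energy range.

Several questions remain. In the geometric example, $A$ is exponential in the dimension, and we have not optimized the logarithms. Our lower bound uses a lattice-type neighbor relation, and we have not proved it for a distance cutoff. The upper bound relies on reversibility. It does not cover directed nearest-neighbor roadmaps, or the absorbing chains used to compute transmission coefficients.

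# Appendix

## A. Proof of Theorem 1

We write $X\lesssim Y$ if $X\le(2De^\Delta)^CY$ for an absolute constant $C$, and $X\asymp Y$ if this holds in both directions. We may assume $k\ge A_0\ell^2$ for a large constant $A_0$ of the same form, since otherwise (1) is trivial.

### A.1 Regular roadmaps

Until Section A.6 the roadmap is deterministic. It has $n$ nodes, and $k=n\inf b\ge A_0$. We assume that it is *regular*: each cell $a$ contains $n_a\in[n\mu(a)/2,\,2n\mu(a)]$ nodes. In particular $n_a\gtrsim k$, and the roadmap is connected.

For nodes $x,y$, put
$$c_{xy}=1_{\{y\in N_x\}}\min\{w_x,w_y\},\qquad m_x=w_x|N_x|,\qquad K_{xy}=c_{xy}/m_x.$$
Let $\alpha_x=\sum_yK_{xy}\in[e^{-\Delta},1]$. The generator $L=K-\alpha$ is self-adjoint for $\langle f,g\rangle=\sum_xm_xf_xg_x$, with spectrum in $[-2,0]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $m$. For a signed measure $r$, we write $r(f)$ for the integral of $f$ and $|r|$ for the total variation norm.

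Put $H=\Omega+2\ln n$, so that $\sum_xm_x\le e^H\min_xm_x$. There are at most $n$ cells, so $\Omega\le n\Delta$ and $\ln H\lesssim\ln n$.

We identify a cell with its set of nodes. Let $M_a=m(a)$, let $\bar f_a$ be the $m$-average of $f$ on $a$, and let $a[j]$ be the set of nodes in cells within graph distance $j$ of $a$. The index $j$ is always at most 12. For $x,y\in a[j]$ we have $m_x\asymp M_a/n_a$ and $c_{xy}\lesssim M_a/n_a^2$. The last inequality reverses for distinct nodes in touching cells. Three facts follow.

First, the triangle inequality along chains of touching cells gives
$$\sum_{x\in a[j]}m_x(f_x-\bar f_a)^2\lesssim\sum_{x,y\in a[j]}c_{xy}(f_x-f_y)^2.\tag{2}$$

Second, for $j\le8$ and $x\in a[j]$, the identity $f=(Kf-Lf)/\alpha$ gives
$$f_x-\bar f_a=\langle d_x,f\rangle-\frac{Lf(x)}{\alpha_x},\qquad d_x(y)=\frac{K_{xy}}{\alpha_xm_y}-\frac{1_a(y)}{M_a}.\tag{3}$$
Here $d_x$ is supported on $a[j+4]$, $\langle d_x,1\rangle=0$, and $\|d_x\|_\infty\lesssim1/M_a$.

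Third, let $f\ge0$ and $\zeta=(Lf-f)_+$. If the cell of $x$ touches $a'$, then $\bar f_{a'}\lesssim f_x+Kf(x)\lesssim f_x+\zeta_x$. Averaging and iterating along a chain gives, for every cell $a'\subset a[j]$ and every $x\in a[j]$,
$$\bar f_{a'}\lesssim f_x+\zeta_x+\frac1{M_a}\sum_{y\in a[j]}m_y\zeta_y.\tag{4}$$

Deleting one node changes the cell counts by a bounded factor. These facts, and Lemmas 5 and 6 below, therefore also hold after a deletion.

### A.2 Global estimates

Fix a starting node $o$, and put
$$u_s=e^{sL}\varphi,\qquad h_\tau=e^{\tau L}1_o/m_o.$$
Thus $u_t(o)=\pi_t(o,\varphi)$, and $h_\tau$ is the density of the walk with respect to $m$. Define
$$\theta_a(\tau)=\sum_{x\in a[8]}m_xh_\tau(x),\qquad \omega_a(s)=\max_{a[8]}u_s-\min_{a[8]}u_s,$$
$$I_a(\tau)=\sum_{x,y\in a[8]}c_{xy}\big(\sqrt{h_\tau(x)}-\sqrt{h_\tau(y)}\big)^2,\qquad [W]_a=\frac1{M_a}\sum_{x\in a[12]}m_xW_x.$$
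Note that $\sum_a\theta_a\lesssim1$. Functions of time are extended by zero to negative times, and $*$ denotes convolution in time. A prime denotes the ordinary derivative on $(0,\infty)$.

**LEMMA 5.** *Let $\kappa(s)=\min\{1,s^{-1/2},\sqrt H/s\}$. For every $t>0$:*

*(a) $\int_0^\infty\sum_aI_a\,d\tau\lesssim H$.*

*(b) $\|Le^{tL}\|_{\infty\to\infty}\lesssim\kappa(t)$.*

*(c) If $0\le W_\tau\le1$, then $\sum_a\int_0^t\theta_a(\tau)[W_\tau]_a\,d\tau\lesssim\ln n+\int_0^t\langle h_\tau,W_\tau\rangle\,d\tau$.*

*(d) $\sum_a(\theta_a*\omega_a^2)(t)\lesssim\ln n$.*

PROOF. (a) The entropy $\langle h_\tau,\ln h_\tau\rangle$ decreases by at most $H$ in total. Its rate of decrease is
$$\tfrac12\sum_{x,y} c_{xy}(h_x-h_y)(\ln h_x-\ln h_y)\ \ge\ 2\sum_{x,y} c_{xy}(\sqrt{h_x}-\sqrt{h_y})^2.$$
Each node lies in $\lesssim1$ of the sets $a[8]$.

(b) The bound $2$ is immediate. Differentiating the Poisson weights in $e^{tL}=\sum_je^{-t}t^jP^j/j!$ gives the bound $t^{-1/2}$.

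For the last bound we use [LP95]: a symmetric Markov semigroup extends to an analytic contraction semigroup on $L^p$, $1<p<\infty$, in the sector $|\arg z|<\arccos|1-2/p|$. For $p\ge2$, Cauchy's estimate gives $\|Le^{tL}\|_{p\to p}\le\sqrt p/t$. Take $p=H$ and normalize $m$ to a probability. Then $\|f\|_p\le\|f\|_\infty\le e\|f\|_p$, which proves (b).

(c) Let $\zeta_\tau=(Lh_\tau-h_\tau)_+$. For $\tau>1$, Taylor's formula and $h_{\tau-1}\ge0$ give
$$\zeta_\tau\le\int_{\tau-1}^\tau|L^2h_\sigma|\,d\sigma.$$
By (b), duality and the semigroup property, $\|L^2h_\sigma\|_1\lesssim\kappa(\sigma)^2$. Also $\|\zeta_\tau\|_1\le2$ for all $\tau$. Hence
$$\int_0^\infty\|\zeta_\tau\|_1\,d\tau\lesssim\int_0^\infty\kappa^2=2+\ln H\lesssim\ln n.$$
By (4), every $x\in a[12]$ satisfies
$$\theta_a\lesssim M_a(h_x+\zeta_x)+\sum_{y\in a[12]}m_y\zeta_y.$$
Multiply by $m_xW_\tau(x)/M_a$, sum over $x$ and $a$, and integrate.

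(d) Let $\Gamma u(x)=\sum_yK_{xy}(u_y-u_x)^2$. By (2), (3) and (b),
$$\omega_a(s)^2\lesssim[\Gamma u_s]_a+\kappa(s)^2.$$
The function $\langle h_\tau,u_{t-\tau}^2\rangle$ takes values in $[0,1]$ and has derivative $\langle h_\tau,\Gamma u_{t-\tau}\rangle$ in $\tau$. Now apply (c). ∎

### A.3 A local estimate

The next lemma shows that a local disturbance of zero total mass fades at a rate independent of the rest of the landscape.

**LEMMA 6.** *Let a function $f$ and a signed measure $r$ be supported on $a[4]$. If $\langle f,1\rangle=0$ or $r(1)=0$, then for all $\sigma\ge0$,*
$$(1+\sigma)\,|r(e^{\sigma L}f)|+\Big|\int_0^\sigma r(e^{sL}f)\,ds\Big|\lesssim|r|\,\|f\|_\infty.$$

PROOF. Put $V=a[8]$. We first show that, if $f,g$ are supported on $V$ and bounded by one, and $\langle g,1\rangle=0$, then
$$(1+\sigma)\,|\langle g,e^{\sigma L}f\rangle|+\Big|\int_0^\sigma\langle g,e^{sL}f\rangle\,ds\Big|\lesssim M_a.\tag{5}$$

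Solve $-Lv=g$ with $\bar v_a=0$. The identity $\langle v,-Lv\rangle=\langle g,v\rangle$ and (2) give $\sum_{x\in V}m_xv_x^2\lesssim M_a$. So there is $A_1\lesssim1$ such that at least half the nodes of each cell in $V$ have $|v|\le A_1$.

For $z>A_1$, sum the equation against $m$ over $B=\{v>z\}$. This gives
$$(z-A_1)\,m(B\cap V)\lesssim\sum_{x\in B,\,y\notin B}c_{xy}(v_x-v_y)\le m(B\cap V).$$
For a suitable $z\lesssim1$ it follows that $B\cap V$ is empty. The middle sum then vanishes, so $B$ is empty by connectivity. The same argument applies to $-v$, and hence $\|v\|_\infty\lesssim1$. Since $\int_0^\sigma e^{sL}g\,ds=v-e^{\sigma L}v$, this bounds the integral in (5).

For the other term we may assume $\sigma\ge1$. Put $\lambda=1/\sigma$ and $G=(\lambda-L)^{-1}$. Let $\Lambda(x)=\mathbb E_xe^{-\lambda\tau_V}$, where $\tau_V$ is the hitting time of $V$. We have $|Gg|=|v-\lambda Gv|\lesssim1$. With $\Psi=G1_V$, the strong Markov property gives
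$$|Gg|\lesssim\Lambda,\qquad (\min_V\Psi)\Lambda\le\Psi\le(\max_V\Psi)\Lambda.$$

Since $L\Psi\le\Psi$, inequality (4) shows that all cell averages of $\Psi$ in $a[12]$ are $\lesssim\min_V\Psi$. Moreover $\alpha\Psi\le K\Psi+1$, and $\Psi\ge1/2$ on $V$. Thus $\max_V\Psi\lesssim\min_V\Psi$. Using $|Gf|\le\Psi$, we obtain
$$\|Gg\|_2\|Gf\|_2\lesssim\langle\Psi,\Lambda\rangle\le\langle\Psi,1\rangle=m(V)/\lambda.$$
Finally,
$$\langle g,e^{\sigma L}f\rangle=\langle Gg,(\lambda-L)^2e^{\sigma L}Gf\rangle,$$
and the middle operator has norm at most $2\lambda^2$ by the spectral theorem. This proves (5).

Now take $f$ as in the lemma, with $\|f\|_\infty\le1$, and put $f_\sigma=e^{\sigma L}f$. For $x\in a[4]$, the spectral theorem gives
$$|KLf_\sigma(x)|\lesssim M_a^{-1/2}\|Lf_\sigma\|_2\lesssim(1+\sigma)^{-1}.$$
Solving $\partial_\sigma Lf_\sigma=-\alpha Lf_\sigma+KLf_\sigma$ at $x$ gives $|Lf_\sigma(x)|\lesssim(1+\sigma)^{-1}$. Also $|\int_0^\sigma Lf_s(x)\,ds|\le2$.

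By (3) and (5), the function $\sigma\mapsto f_\sigma(x)-\overline{(f_\sigma)}_a$ obeys both required bounds. This settles the case $r(1)=0$. If $\langle f,1\rangle=0$, then (5) also applies to $\overline{(f_\sigma)}_a=\langle f,e^{\sigma L}1_a\rangle/M_a$. ∎

### A.4 Deleting a node

For a node $i$ in cell $a$, define a signed measure on $N_i$ by
$$B_if(x)=c_{xi}(f_i-f_x)-w_xLf(x).$$
Also let $\nu_i=m_i\delta_i+\sum_{x\in N_i}w_x\delta_x$, so that $|\nu_i|\lesssim M_a/n_a$. Direct summation gives
$$\sum_iB_if=0,\qquad (B_if)(1)=-\nu_i(Lf),\qquad\sum_i\nu_i=2m.\tag{6}$$

Put $q_s=B_iu_s$ and $r_\tau=B_ih_\tau$, and define
$$U_i(s)=\nu_i(u_s)/|\nu_i|,\qquad\vartheta_i(\tau)=\nu_i(h_\tau).$$
Then $0\le U_i\le1$, $\vartheta_i\ge0$, and $\sum_i\vartheta_i=2$. Furthermore,
$$\|q_s/m\|_\infty\lesssim\omega_a(s)/n_a,\qquad q_s(1)=-|\nu_i|U_i'(s),\qquad r_\tau(1)=-\vartheta_i'(\tau).\tag{7}$$

For $i\ne o$, let a tilde refer to the roadmap without $i$. The effect of the deletion is $J_i(t)=u_t(o)-\tilde u_t(o)$. On the remaining nodes, $\tilde m\,(L-\tilde L)f=B_if$. Duhamel's formula, applied to $u$ and to $h$, gives
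$$J_i(t)=\int_0^tq_{t-\tau}(\tilde h_\tau)\,d\tau,\qquad h_\tau=\frac{\tilde m_o}{m_o}\tilde h_\tau+\int_0^\tau e^{\sigma\tilde L}\Big(\frac{r_{\tau-\sigma}}{\tilde m}\Big)d\sigma.$$
Substituting the second formula into the first and using self-adjointness, we get
$$\Big(1-\frac{1_{\{i\in N_o\}}}{|N_o|}\Big)J_i=X_i-R_i,\tag{8}$$
where
$$X_i(t)=\int_0^tq_{t-\tau}(h_\tau)\,d\tau,\qquad R_i(t)=\iint_{\substack{\tau,\sigma\ge0\\ \tau+\sigma\le t}}r_\tau\Big(e^{\sigma\tilde L}\frac{q_{t-\tau-\sigma}}{\tilde m}\Big)d\sigma\,d\tau.$$
We define $X_o$ by the same formula. By (6),
$$\sum_iX_i=0.\tag{9}$$

Fix $t>0$. A small amount of smoothing will reduce the number of relevant time scales to $O(\ln n)$. Let $t_0=t/n^2$, let $\chi$ be the uniform density on $[0,t_0]$, and write $F^\sharp=\chi*\chi*F$. Put $\eta(\sigma)=1/(\sigma+t_0)$, so that $\int_0^t\eta\lesssim\ln n$. Considering $\sigma\le2t_0$ and $\sigma>2t_0$ separately shows that
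$$\sup_\sigma\Big(\sigma|F(\sigma)|+\Big|\int_0^\sigma F\Big|\Big)\le1\quad\Longrightarrow\quad|\chi*F|\lesssim\eta.\tag{10}$$

### A.5 The size of the two terms

We begin with the remainders, which control the bias.

**LEMMA 7.** $\sum_{i\ne o}|R_i^\sharp(t)|\lesssim\sqrt H\,(\ln n)^2/k$.

PROOF. For $i\in a$, let $\varpi$ be the restriction of $\tilde m$ to $a$, normalized to a probability. Write
$$r=r^\circ+r(1)\varpi,\qquad q=q^\circ+q(1)\varpi.$$
The bilinear expression $R_i$ splits into terms for the pairs $(r^\circ,q)$, $(r(1)\varpi,q^\circ)$, and $(r(1)\varpi,q(1)\varpi)$.

In each of the first two pairs, one measure has zero mass. Move one factor $\chi$ onto the variable $\sigma$. By Lemma 6 for the deleted roadmap, (7) and (10), the integrand is then
$$\lesssim\eta(\sigma)\,|r_\tau|\,\omega_a(t-\tau-\sigma)/k.$$
By the definition of $B_i$ and Cauchy–Schwarz,
$$\sum_{i\in a}|B_ih_\tau|\lesssim\sum_{x,y\in a[8]}c_{xy}|h_\tau(x)-h_\tau(y)|\lesssim\sqrt{I_a(\tau)\theta_a(\tau)}.$$
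Lemma 5(a,d) gives $\sum_a\sqrt{I_a\theta_a}*\omega_a\lesssim\sqrt{H\ln n}$ at every time. These two pairs therefore contribute $\lesssim\sqrt H(\ln n)^{3/2}/k$ at every time up to $t$. The second factor $\chi$ preserves this bound.

For the third pair, let $\tilde p(\sigma)=\varpi(e^{\sigma\tilde L}1_a)$. By the spectral theorem, $\tilde p$ is nonnegative and nonincreasing, $\tilde p(0)=1$, and $|\tilde p'(\sigma)|\le1/\sigma$. By (7), the term equals
$$\frac{|\nu_i|}{\tilde M_a}\,\vartheta_i'*\tilde p*U_i',$$
and the prefactor is $\lesssim1/k$. Integration by parts gives
$$(\vartheta_i'*\tilde p*U_i')^\sharp=\big[\vartheta_i*(\chi+\chi*\tilde p')-\vartheta_i(0)\,\chi*\tilde p\big]*(\chi*U_i').$$
By (10) and Lemma 5(b), uniformly in $i$,
$$|\chi+\chi*\tilde p'|\lesssim\eta,\qquad|\chi*U_i'|\lesssim\sqrt H\,\eta.$$
Since $\sum_i\vartheta_i=2$, the absolute values of the brackets sum to $\lesssim\ln n$ on $[0,t]$. The third pair thus contributes $\lesssim\sqrt H(\ln n)^2/k$. ∎

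The first-order terms obey a bound in which $H$ does not appear.

**LEMMA 8.** *For any choice of one node $i(a)$ in each cell,*
$$\sum_a\big(n_aX^\sharp_{i(a)}(t)\big)^2\lesssim(\ln n)^3.$$

PROOF. *Step 1: regeneration.* Fix $a$, and write $i=i(a)$ and $U=U_i$. There is $\varepsilon_0\gtrsim1$ such that $K_{xy}\ge\varepsilon_0m_y/M_a$ for distinct $x,y\in a$. We can therefore realize the walk so that, while in $a$, it is *refreshed* at rate $\varepsilon_0$. A refresh replaces its position by an independent draw from $m|_a/M_a$.

Let $f$ be the density of the first refresh time. Put $\psi_\sigma=e^{\sigma L}1_a$ and $p(\sigma)=\langle1_a,\psi_\sigma\rangle/M_a$. Then
$$h=h^0+f*\psi/M_a,\qquad f*p\le\theta_a,\tag{11}$$
where $h^0$ is the density of the walk on the event that it has not yet been refreshed.

From any node of $a[4]$, a refresh occurs within unit time with probability $\gtrsim1$. So the expected time spent in $a[4]$ before the first refresh is $\lesssim1$. Since $h^0\le h$, (7) and Cauchy–Schwarz show that $h^0$ contributes $\lesssim(\theta_a*\omega_a^2)^{1/2}$ to $n_a|X_i|$.

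*Step 2: the nonconstant part of $\psi$.* Let
$$\Theta(\sigma)^2=\frac1{M_a}\sum_{x\in a[4]}m_x\big(\psi_\sigma(x)-p(\sigma)\big)^2.$$
Cauchy–Schwarz and the spectral theorem give
$$\langle d_x,\psi_\sigma\rangle^2\le M_ap(\sigma)\langle d_x,e^{\sigma L}d_x\rangle,\qquad\|L\psi_\sigma\|_2^2\lesssim\frac{M_ap(\sigma)}{(1+\sigma)^2}.$$
By (5), $\int_0^\infty\langle d_x,e^{\sigma L}d_x\rangle\,d\sigma\lesssim1/M_a$. Hence (3) yields $\int_0^\infty\Theta^2/p\lesssim1$. The contribution of $\psi-p$ to $n_a|X_i|$ is therefore
$$\lesssim f*\Theta*\omega_a\lesssim(f*p*\omega_a^2)^{1/2}\le(\theta_a*\omega_a^2)^{1/2}.$$

By Lemma 5(d), the squares of the contributions from Steps 1 and 2 sum over cells to $\lesssim\ln n$. This holds at every time, and so also after smoothing. By (7), the remaining part of $X_i$ is $-(|\nu_i|/M_a)Y_a$, where $Y_a=f*p*U'$. It remains to prove that $\sum_aY_a^\sharp(t)^2\lesssim(\ln n)^3$.

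*Step 3: time increments.* Put $\nabla_\sigma U(s)=\int_{s-\sigma}^sU'$. We claim that at every time $t'$, and for every $\sigma>0$,
$$\sum_ap(\sigma)\,\big(\theta_a*(\nabla_\sigma U)^2\big)(t')\lesssim\sigma\ln n.\tag{12}$$
Here $p$ and $U$ depend on $a$.

For $\sigma\le1$, use $(\nabla_\sigma U(s))^2\lesssim\sigma\int_{s-\sigma}^s\kappa^2$ and $\sum_a\theta_a\lesssim1$.

For $\sigma>1$, the arguments $s<\sigma$ contribute $\lesssim\sigma$, because $|\nabla_\sigma U|\le1$. For $s=t'-\tau\ge\sigma$, let
$$W_\tau(x)=\sum_y(e^{\sigma L})_{xy}\big(u_{s-\sigma}(y)-u_s(x)\big)^2.$$
Keeping only $x,y\in a$ gives
$$p(\sigma)(\nabla_\sigma U(s))^2\lesssim[W_\tau]_a+\omega_a(s)^2+\omega_a(s-\sigma)^2.$$
Now $\langle h_\tau,W_\tau\rangle=Q(\tau+\sigma)-Q(\tau)$, where $Q(\tau)=\langle h_\tau,u_{t'-\tau}^2\rangle\in[0,1]$. Its integral over $[0,t'-\sigma]$ is at most $\sigma$. Lemma 5(c,d) now proves (12).

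*Step 4: summing over time scales.* By the spectral theorem, $p(\sigma)=\int e^{-\lambda\sigma}d\Phi(\lambda)$, where $\Phi$ is the distribution function of a probability measure on $[0,2]$. Consequently, for $\sigma>0$,
$$p(\sigma)=\int_0^\infty\Phi(\lambda)\,\sigma e^{-\lambda\sigma}\,d\lambda,\qquad \Phi(\lambda)e^{-\lambda\sigma}\le p(\sigma).\tag{13}$$
Let $\xi_\lambda(\sigma)=\lambda e^{-\lambda\sigma}$. The first formula gives $Y_a=\int_0^\infty Y_{a,\lambda}\,d\lambda/\lambda$, where
$$Y_{a,\lambda}=\Phi(\lambda)\,f*\xi_\lambda*Z_\lambda,\qquad Z_\lambda=\lambda^{-1}\xi_\lambda*U'=\int_0^\infty\xi_\lambda(\sigma)\nabla_\sigma U\,d\sigma.$$

By (11) and (13), $\Phi(\lambda)f*\xi_\lambda\le\lambda\theta_a$. Jensen's inequality then gives
$$Y_{a,\lambda}^2\le\lambda\,\theta_a*\big(\Phi(\lambda)Z_\lambda^2\big).$$
Split each increment into two halves, and apply Jensen's inequality and (13) again:
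$$\Phi(\lambda)Z_\lambda(s)^2\le2\int_0^\infty\lambda e^{-\lambda\sigma/2}p(\tfrac\sigma2)\Big[\big(\nabla_{\sigma/2}U(s)\big)^2+\big(\nabla_{\sigma/2}U(s-\tfrac\sigma2)\big)^2\Big]d\sigma.$$
By (12), for every $\lambda$ and at every time,
$$\sum_aY_{a,\lambda}^2\lesssim\lambda^2\ln n\int_0^\infty\sigma e^{-\lambda\sigma/2}\,d\sigma\lesssim\ln n.$$

We also have the elementary bound
$$|Y^\sharp_{a,\lambda}(t)|\le\min\{\lambda t,\ 1/(\lambda t_0)\},$$
since $|Z_\lambda|\le1$, $f*\xi_\lambda\le\lambda$, and $|\chi*U'|\le1/t_0$.

Apply Minkowski's inequality in the Euclidean norm over the at most $n$ cells. The range $1/(nt)\le\lambda\le n/t_0$ has logarithmic length $4\ln n$ and contributes $\lesssim(\ln n)^{3/2}$. The other values of $\lambda$ contribute $O(1)$. ∎

We can now bound the effect of all deletions together.

**LEMMA 9.** *On a regular roadmap, for every $o$ and every $t\ge0$,*
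$$\Big|\sum_{i\ne o}J_i(t)\Big|\lesssim\frac{\sqrt H(\ln n)^2}{k},\qquad\Big(\sum_{i\ne o}J_i(t)^2\Big)^{1/2}\lesssim\frac{(\ln n)^{3/2}}{\sqrt k}+\frac{\sqrt H(\ln n)^2}k.$$

PROOF. The case $t=0$ is trivial. Otherwise, choose $i(a)$ to maximize $|X_i^\sharp(t)|$ in its cell. Lemma 8 gives
$$\sum_iX_i^\sharp(t)^2\lesssim(\ln n)^3/k,\qquad\max_i|X_i^\sharp(t)|\lesssim(\ln n)^{3/2}/k.$$
By (8) and (9),
$$\Big|\sum_{i\ne o}J_i^\sharp\Big|\lesssim\max_i|X_i^\sharp|+\sum_{i\ne o}|R_i^\sharp|,\qquad|J_i^\sharp|\le2|X_i^\sharp|+2|R_i^\sharp|.$$
With Lemma 7, this proves both bounds for $J_i^\sharp(t)$. Lemma 5(b), applied to both roadmaps, gives $|J_i(t)-J_i^\sharp(t)|\lesssim\sqrt H/n^2$. These errors sum to $\lesssim\sqrt H/k$. ∎

### A.6 Random roadmaps

Take $o=1$, condition on $v_1$, and extend the sample to an infinite sequence. Let $F_n(t)$ be $\pi_t(1,\varphi)$ for the roadmap on the first $n\ge N$ nodes. Its neighborhood parameter is $kn/N$.

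There are at most $N$ cells. By Chernoff's bound, this roadmap fails to be regular with probability at most $\exp(-C_1\ell^2n/N)$. The absolute constant $C_1$ can be made as large as needed by the choice of $A_0$.

*Bias.* By exchangeability,
$$\mathbb EF_n-\mathbb EF_{n-1}=\frac1{n-1}\,\mathbb E\sum_{i=2}^nJ_i.$$

For each fixed bounded function, Hoeffding's inequality shows that one roadmap step converges in probability to one Monte Carlo step, uniformly over the nodes, as $n\to\infty$. Induction extends this to any fixed number of steps. Averaging over the Poisson clock gives $\mathbb EF_n(t)\to\beta_t(v_1,\varphi)$ for each finite $t$.

We may therefore sum over $n>N$ and apply Lemma 9. Uniformly in $t$,
$$|\mathbb EF_N(t)-\beta_t(v_1,\varphi)|\lesssim\frac1N+\sum_{n>N}\frac{N(\ln n)^2\sqrt{\Omega+2\ln n}}{kn^2}\lesssim\frac{\ell^2\sqrt{\Omega+\ell}}k.\tag{14}$$

*Fluctuation.* Let $\mathbb E_i$ denote conditioning on $v_1,\dots,v_i$. Since $F_N-J_i$ does not depend on $v_i$, the martingale differences of $F_N$ are $\mathbb E_iJ_i-\mathbb E_{i-1}J_i$.

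We use two classical inequalities, valid for $z\ge2$. Burkholder's inequality [Bur88] bounds the $L^z$ norm of a centered martingale by $z$ times that of its square function. The dual form of Doob's maximal inequality states that, for nonnegative random variables $V_i$ and any filtration,
$$\Big\|\sum_i\mathbb E_iV_i\Big\|_{L^{z/2}}\le\frac z2\Big\|\sum_iV_i\Big\|_{L^{z/2}}.$$
Take $z=5\ell$. These inequalities, Jensen's inequality and Lemma 9 give
$$\|F_N(t)-\mathbb EF_N(t)\|_{L^z}\lesssim z^{3/2}\Big\|\Big(\sum_iJ_i^2\Big)^{1/2}\Big\|_{L^z}\lesssim\frac{\ell^3}{\sqrt k}+\frac{\ell^4\sqrt\Omega}k.\tag{15}$$
We used $k\ge\ell^2$ in the last step. Irregular roadmaps add at most $\sqrt Ne^{-C_1\ell/5}\le1/N$ to the middle norm. By Markov's inequality, the deviation exceeds $e$ times the bound in (15) with probability at most $(\gamma/N)^5$.

*Uniformity in time.* Put $H=\Omega+2\ln N$. Joining any two nodes by a path shows that a regular roadmap has spectral gap at least $e^{-\Omega}N^{-3}$. Hence $F_N(t)$ is within $1/N$ of its limit for $t\ge t_*=e^{4H}$.

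Also $|F_N'|\lesssim\kappa$, $\int_0^{t_*}\kappa\lesssim H^{3/2}$, and $H\lesssim N$. So there is a deterministic partition of $[0,\infty)$ into at most $N^4$ intervals, on each of which $F_N$ varies by $\lesssim1/N$ for every regular roadmap. The same is then true of $\mathbb EF_N$.

Apply (15) at one time in each interval. Take a union bound over these times and the $N$ starting nodes, and include the event of irregularity. Together with (14), this proves (1) for all finite $t$, with failure probability at most $2\gamma$. Replacing $\gamma$ by $\gamma/2$ changes only the constant.

Finally, (C1) gives both chains a Doeblin minorization, so both have limits as $t\to\infty$. The bound passes to these limits. ∎

## B. Proof of Theorem 3

All constants in this section are absolute. Let $\lambda=N/(\Omega+1)=k/2$, and let $n_j$ be the number of nodes in cell $j$, with $n_{-1}=n_{\Omega+1}=0$. With probability at least $0.9$ the roadmap is regular, meaning that $\lambda/2\le n_j\le2\lambda$ for $0\le j\le\Omega$.

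The cell index of the roadmap walk is a reversible birth–death chain. State $j$ has mass $e^jn_j(n_{j-1}+n_j+n_{j+1}-1)$, and the edge from $j$ to $j+1$ has conductance $e^jn_jn_{j+1}$. For Monte Carlo simulation, the masses are $3e^j$, or $2e^j$ at the ends, and the conductances are $e^j$.

*The first term.* Let $S$ be the left half of the last cell, and take $t=\infty$. Condition on regular counts. The last cell has stationary probability at least $c$, shared equally among its nodes. The number of these nodes in $S$ is binomial with parameters $n_\Omega$ and $1/2$. Every atom of this law is $O(\lambda^{-1/2})$. So the error is at least $c'/\sqrt k$ with conditional probability at least $0.9$.

If $\lambda\ge\Omega/(C_2\ln\Omega)$, where $C_2$ is a large constant, this term dominates the second up to a constant, and we are done. Assume from now on that $\Omega/\lambda\ge C_2\ln\Omega$. It suffices to obtain the second term with some set, and then to choose the better of the two sets.

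*The delay.* Let $j_0=\Omega-\lceil3\ln\Omega\rceil$, and let $S$ be the union of the cells $j\ge j_0$. Start at a node in cell 0. Let $\hat\tau$ be the roadmap's hitting time of cell $j_0$, and let $\tau$ be the Monte Carlo hitting time of cell $\Omega$.

By reversibility, Monte Carlo simulation started in the last cell is outside $S$ with probability $O(\Omega^{-3})$ at any given time. Hence
$$\beta_t(\cdot,1_S)-\pi_t(\cdot,1_S)\ge G(t)-O(\Omega^{-3}),\qquad G(t)=\Pr(\tau\le t)-\Pr(\hat\tau\le t).\tag{16}$$

Given the counts, the mean passage time from $j$ to $j+1$ is the mass of $\{0,\dots,j\}$ divided by the conductance of that edge. Thus the mean of $\hat\tau$ is
$$\hat T=\sum_{j<j_0}\ \sum_{l\le j}e^{l-j}\,\frac{n_l(n_{l-1}+n_l+n_{l+1}-1)}{n_jn_{j+1}}.$$
Truncate $n_0,\dots,n_\Omega$ to $[\lambda/2,2\lambda]$ in this formula. This changes nothing on regular roadmaps.

The variables $n_j/\lambda-1$ have mean zero, variances $1/\lambda+O(1/N)$, covariances $O(1/N)$, and third absolute moments $O(\lambda^{-3/2})$. Truncation changes these by $O(e^{-c\lambda})$. A second-order expansion shows that, for $l\ge1$, the fraction has expectation
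$$3+\frac{a_{j-l}}\lambda+O(\lambda^{-3/2}+N^{-1}),\qquad a_0=1,\quad a_1=5,\quad a_r=6\ \ (r\ge2).$$
In the mean $T_0$ of $\tau$, the corresponding fraction is exactly 3. The terms with $l=0$ or $j\ge j_0$ contribute $O(\ln\Omega)$ in total. So $s=\hat T-T_0$ has expectation at least $c\Omega/\lambda$ when $C_2$ is large.

Moving one node changes the truncated $\hat T$ by $O(1/\lambda)$. The Efron–Stein inequality [BLM13] gives $\operatorname{Var}s=O(N/\lambda^2)=O(\Omega/\lambda)$. By Chebyshev's inequality, $s\ge c\Omega/(2\lambda)$ with probability at least $0.9$.

*From delay to error.* Fix a regular roadmap with this property. The upward passage time of a birth–death chain from its lowest state is a sum of independent exponential variables. Their rates are the eigenvalues of minus the killed generator [Kei79].

In both of our chains, any set of states below the target has boundary conductance at least a constant times its mass. Indeed, the edge above its largest state suffices. By Cheeger's inequality, all the rates are bounded below by a constant.

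Put $W=C_3\sqrt{\Omega\ln\Omega}$ for a large constant $C_3$. By Bernstein's inequality, each hitting time lies within $W$ of its mean with probability at least $3/4$. Its expected deviation in excess of $W$ is at most $1/2$.

If $s>2W$, then $G(T_0+W)\ge1/2$. Otherwise, use $\int_0^\infty G=s$. The times outside $[T_0-W,\hat T+W]$ contribute at most 1 to this integral, so $\sup G\ge(s-1)/(4W)$. In either case,
$$\sup_tG(t)\ge c\min\Big\{1,\frac{\sqrt{\Omega/\ln\Omega}}{\lambda}\Big\}.$$
This dominates the error term in (16), and the theorem follows. ∎
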